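# Backpropagation Achieves Asymptotic Tracking without Persistent Excitation: A Passivity Theorem for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns online should come with a proof that its error converges. Passivity supplies such a proof when the model is linear in its weights. For deep networks the argument leaves a Taylor remainder, which has been dropped, covered by a dead zone or switching term, or dominated through a rank condition. This paper proves that, locally, none of these remedies is needed. Let a network of any depth and width with analytic activations be adapted by backpropagation through a strictly passive error model. Let the reference be almost periodic, or any concatenation of finitely many motions. Starting near weights that fit the reference exactly, the errors are square integrable and tend to zero, and the weights converge. No excitation, identifiability or over-parameterization is assumed. The proof constructs a logarithmic objective function from the singularities of the network. Applications include kinematic control with a learned Jacobian, model reference adaptive control, and nonlinear temporal-difference learning.

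**Keywords:** Deep learning, Adaptive control, Passivity, Robot kinematics

## I. Introduction

When a network is trained inside a feedback loop, its errors move the plant and the plant supplies its next training signal. For a model that is linear in its weights, this interaction is well understood. The squared weight error is added to the storage function of a strictly passive error model, the cross terms cancel, and the tracking error tends to zero without any excitation [1]. Backpropagation through multilayer networks has been used in the same loops since at least 1990 [2], but there the cancellation is inexact.

Existing analyses compensate for the remainder. In [3], a dead zone gives local convergence of the error to a ball. In [4], plain backpropagation is justified when the higher-order terms vanish, and modified laws give ultimate boundedness otherwise. In [5], all layers of a deep network are adapted, and asymptotic tracking is obtained with a sliding-mode term. Concurrent learning uses stored data with a nonsingular Jacobian Gramian [6], a condition that weight symmetries can destroy [7]. Other results require convex, concave or monotone parameterizations [8].

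Li and Cheah [9] seek zero error from a smooth update law, so that the control input does not chatter. They pretrain a sigmoid network, fine-tune it online, and discard the Taylor remainder because the errors are then small. Smallness does not justify this step. For the residual $F=\theta_2-\theta_1^2$ and the law $\dot\theta=-F\nabla F$,

$$\tfrac{d}{dt}\tfrac12|\theta|^2=-(\theta_2-\theta_1^2)(\theta_2-2\theta_1^2),$$

which is positive at points arbitrarily close to the ideal weights $0$. The remainder is small compared with the weight error, but it need not be small compared with the output error.

In optimization, degenerate minima are handled by the Łojasiewicz inequality [10], including for stochastic and nonsmooth methods with vanishing steps [11], [12]. These arguments require the dynamics to follow a descent direction of one loss, at least asymptotically. A feedback loop has phase lag and in general descends no loss. Temporal-difference learning has the same difficulty and can diverge [13]. Its nonlinear analyses use assumptions such as homogeneity, near reversibility, or lazy or mean-field scaling [14], [15].

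This paper shows that the conclusion of the linear passivity argument nevertheless holds locally for every analytic network. We know of no earlier proof of asymptotic tracking for the unmodified law at a degenerate solution. The main tool is a function $V$ whose gradient acts on each of finitely many analytic functions $f$ by

$$\nabla V\cdot\nabla f=f\log(1/|f|)+O(|f|).$$

The logarithm grows as the error shrinks, and so it dominates the remainder. The construction uses resolution of singularities and Lipschitz stratifications; the latter were applied to subgradient methods in [12]. Our argument for convergence of the weights adapts an idea of Kirchheim, Kopecká and Müller [16], who built functions with gradients tangent to finitely many linear subspaces.

## II. End-to-End Learning with a Passive Error Model

Continuous time ($h=0$) and discrete time ($h=1$) are treated together. A prime denotes the derivative or the forward difference, and $\int$ denotes an integral or a sum. In continuous time, signals are measurable, differentiated signals are locally absolutely continuous, and differential inequalities hold almost everywhere.

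Let $\theta\in\mathbb R^d$ collect the adapted weights. The *reference* $x(t)$ is the input that the network would receive under perfect tracking. It takes values in a compact metric space $\mathcal X$. Let $F(\theta,x)\in\mathbb R^m$ be the network output minus its target.

**Assumption 1.** There is $\theta^*$ with $F(\theta^*,x)=0$ for all $x\in\mathcal X$. For some complex polydisc $\mathcal P$ centred at $\theta^*$, the map $F$ extends continuously to $\overline{\mathcal P}\times\mathcal X$ and is holomorphic in $\theta$.

The second condition holds for any feedforward network with real-analytic activations, such as sigmoid, tanh, softplus or GELU, and any continuous target. The ideal weights need not be isolated, and their set need not be a manifold.

**Assumption 2.** There are finitely many compact sets $\mathcal X_j\subset\mathcal X$ with the following property. For each $\eta>0$ there are $T,\tau>0$ and a partition of time into windows $[t_n,t_{n+1})$ of length at most $T$. Each window has a label $j$ such that:

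- $x(t)\in\mathcal X_j$ throughout the window;
- for each $\bar x\in\mathcal X_j$, the signal stays within $\eta$ of $\bar x$ on some subinterval of the window of length $\tau$.

With a single set, this covers every uniformly continuous signal that returns with bounded gaps to each neighbourhood of each of its values. Constant, periodic and almost periodic references are examples. With several sets, it covers every concatenation, in any order, of motions from a finite library of continuous motions. Nothing is required of the information that the reference carries about $\theta$.

The rest of the loop is described by a storage signal $W(t)\ge0$ and a training signal $w(t)\in\mathbb R^m$. Write

$$e=F(\theta,x),\quad G=\partial_\theta F(\theta,x),\quad \varrho^2=|e|^2+W,\quad \nu^2=|\theta-\theta^*|^2+2W.$$

**Assumption 3.** There are $K,\kappa>0$ and a signal $y(t)\in\mathbb R^m$ such that, until $\nu$ first exceeds $1/K$, the signals exist and satisfy

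$$|w|\le K\varrho,\qquad |\theta'+G^Tw|\le K\varrho^2,\tag{1}$$

$$W'\le w\cdot e-\tfrac h2|G^Tw|^2-\kappa(W+|w|^2)+K\nu\varrho^2,\tag{2}$$

$$|y|\le K\sqrt W,\qquad |y'-e|\le K(\sqrt W+|w|+\nu\varrho).\tag{3}$$

Condition (1) says that $w$ is backpropagated. Its remainder allows the network to be evaluated at the measured state. Condition (2) is strict passivity: without the remainders, it is the inequality that makes $\nu^2$ decrease for a linear model. Condition (3) says that the network error is visible in the loop, with relative degree zero or one.

Two lemmas prepare the objective function. The first reduces a continuum of inputs to finitely many functions. Put $m_j(\theta)=\max_{x\in\mathcal X_j}|F(\theta,x)|$.

**Lemma 1.** For each $j$ there are a ball $B$ about $\theta^*$, constants $C,\eta>0$, and finitely many analytic functions $f_i$ with $|f_i|\le m_j$, such that on $B$:

1. each component of $F(\cdot,x)$, $x\in\mathcal X_j$, equals $\sum_i a_if_i$ with $|a_i|+|\nabla a_i|\le C$;
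2. $|F(\theta,x)-F(\theta,\bar x)|\le m_j(\theta)/2$ whenever $x,\bar x\in\mathcal X_j$ are within distance $\eta$.

**Proof.** This is a form of Cartan's classical division theorem with bounds. The ring of holomorphic germs at $\theta^*$ is Noetherian. Hence the ideal $I$ generated by all components of all $F(\cdot,x)$, $x\in\mathcal X_j$, is generated by finitely many of these components. Call them $f_i$.

Let $\mathcal I$ be the space of bounded holomorphic functions on $\mathcal P$ with germ in $I$. By Krull's intersection theorem, membership in $I$ is determined by linear conditions on finite jets. So $\mathcal I$ is a Banach space in the supremum norm.

For each $n$, consider the Banach space of tuples $(g,(a_i))$ with $g\in\mathcal I$, with $a_i$ bounded and holomorphic on $\mathcal P$ shrunk by the factor $1/n$, and with $g=\sum a_if_i$ there. The projections of these spaces cover $\mathcal I$. By the Baire and open mapping theorems, one projection is onto and open. Thus, on a fixed smaller polydisc, every $g\in\mathcal I$ has a representation with $\sup|a_i|\le C\sup|g|$.

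Taking real parts and using Cauchy's estimates gives the first claim. For the second, apply the same bound to the components of $F(\cdot,x)-F(\cdot,\bar x)$, which are uniformly small when $\eta$ is small. ∎

For a scalar or vector $u$, let $\Lambda(u)=u\log(1/|u|)$ and $\Lambda(0)=0$. Since $s\log s$ is bounded on bounded intervals,

$$\Lambda(u)=u\log(1/R)+O(R)\qquad\text{whenever }|u|=O(R).\tag{4}$$

**Lemma 2 (logarithmic potential).** Let $f_1,\dots,f_l$ be real-analytic near $\theta^*$. There are a ball $B$ about $\theta^*$ and a constant $C$ with the following properties.

1. There is $V\in C^1(B)$ with bounded gradient such that $|\nabla f_i\cdot\nabla V-\Lambda(f_i)|\le C|f_i|$ for all $i$.
2. For distinct $a,b\in B$ and $r=|a-b|$, there is $\chi\in C^1(B)$ with $\chi(a)=1$, $\chi(b)=0$, $|\nabla\chi|\le C/r$, and $|\nabla f_i\cdot\nabla\chi|\le C|f_i|/r^2$ for all $i$.

The proof is given in the Appendix. Apply Lemma 2 to the functions of Lemma 1 for all $j$, together with the coordinates of $\theta-\theta^*$. Normalize $V(\theta^*)=0$. The objective function of the whole loop is

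$$U=V(\theta)+\tfrac12W\log(1/W).\tag{5}$$

**Theorem.** Under Assumptions 1–3 there are $\delta,C>0$, depending only on $F$, $\theta^*$, the reference, $K$ and $\kappa$, with the following property. If $\nu(t_*)\le\delta$ at the initial time $t_*$, then

$$\sup_{t\ge t_*}\nu(t)^2+\int_{t_*}^\infty\big(|e|^2+W\big)\le C\,\nu(t_*)^2.\tag{6}$$

Moreover $e(t)\to0$, $W(t)\to0$, and $\theta(t)$ converges.

**Proof.** Fix $\eta$ from Lemma 1, common to all $j$, and the corresponding windows. Below, $c$ and $C$ denote positive constants with the stated dependence. We take $B$ to have diameter at most one.

Let $x\in\mathcal X_j$ and $m_j(\theta)=O(R)$. Differentiating the representation in Lemma 1 and using Lemma 2 and (4) gives

$$G\nabla V=\log(1/R)\,F+O(R),\qquad |G\nabla\chi|\le CR/r^2.\tag{7}$$

Lemma 2 for the coordinate functions gives $\nabla V=\log(1/R)(\theta-\theta^*)+O(R)$ when $|\theta-\theta^*|=O(R)$. Integrate this along a segment, and apply (4) to $W$ at scale $R^2$. The result is

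$$U=\tfrac12\log(1/R)\,\nu^2+O(R^2)\qquad\text{whenever }\nu=O(R).\tag{8}$$

*Step 1: growth within a window.* Consider a window $[a,b)$ with label $j$, and put

$$R^2=W(a)+m_j(\theta(a))^2\le C\nu(a)^2.$$

The quantity $Z=|\theta-\theta(a)|^2+W+R^2$ satisfies $\varrho^2\le CZ$. By (1) and (2), $Z'\le CZ$. Gronwall's inequality gives, on $[a,b]$,

$$|\theta-\theta(a)|+\sqrt W+m_j(\theta)\le CR,\qquad \nu\le C_1\nu(a).\tag{9}$$

Hence $\varrho+|w|\le CR$ on the window. If $\nu(a)$ is small, the signals stay in the region where (1)–(3) and the lemmas apply. These bounds also hold on a final part of a window. If $R=0$ nothing moves, so assume $R>0$.

*Step 2: dissipation in a full window.* Let $\sigma=w\cdot e-\frac h2|G^Tw|^2$ and

$$D=\int_a^b\big(\sigma-W'+K\nu\varrho^2\big).$$

By (2), the integrand is at least $\kappa(W+|w|^2)$. Suppose that $D\le\epsilon^4R^2$ and $\nu(a)\le\epsilon^2$, where $\epsilon\le1$. Then $\int W\le C\epsilon^4R^2$ and $\int|w|\le C\epsilon^2R$. Since $|\sigma|\le CR|w|$,

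$$\int_a^b|W'|\le D+\int_a^b|\sigma|+C\nu(a)R^2\le C\epsilon^2R^2.$$

The window has length at least $\tau$, so $W\le C\epsilon^2R^2$ on $[a,b]$. By (1), also $|\theta-\theta(a)|\le C\epsilon^2R$.

Let $\bar x$ attain $m_j(\theta(a))$, and let $I'$ be its subinterval from Assumption 2. Lemma 1 gives

$$\Big|\int_{I'}e\Big|\ge\tau\big(\tfrac12m_j(\theta(a))-C\epsilon^2R\big).$$

Integrating (3) bounds the left side by $C\epsilon R$. Together with the bound on $W(a)$, this yields $R^2\le C\epsilon^2R^2$, which is false for a suitable fixed $\epsilon$. Therefore $D>\epsilon^4R^2$. For sufficiently small $\nu(a)$ it follows that

$$\int_a^b\sigma-\big(W(b)-W(a)\big)\ge cR^2.\tag{10}$$

*Step 3: decrease of the objective function.* In continuous time, (1) and (7) give $V'=-\log(1/R)\,\sigma+O(R^2)$.

In discrete time, put $\theta_s=\theta+s\theta'$ for $0\le s\le1$. On this segment,

$$\partial_\theta F(\theta_s,x)=G+O(R),\qquad F(\theta_s,x)=e-sGG^Tw+O(R^2).$$

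Applying (7) at $\theta_s$ gives

$$\tfrac d{ds}V(\theta_s)=-\log(1/R)\big(w\cdot e-s|G^Tw|^2\big)+O(R^2).$$

Integration in $s$ gives the same formula for $V'$ as in continuous time.

By (4) and (9), the second term of (5) equals $\log(1/R)W+O(R^2)$ at both ends of the window. With (10), for small $\nu(a)$,

$$U(b)-U(a)\le-\big(c\log(1/R)-C\big)R^2\le-\tfrac c2R^2\log(1/R).\tag{11}$$

*Step 4: stability and convergence of the errors.* Renumber the windows so that $t_0$ is the first boundary at or after $t_*$. By (9), $\nu_0:=\nu(t_0)\le C_1\nu(t_*)$. We may assume $\nu_0>0$. Put $L=\log(1/\nu_0)$, and let $R_n$ be the value of $R$ in window $n$.

Suppose $\nu(t_n)\le2\nu_0$ for all $n<l$. Then $\nu(t_l)\le2C_1\nu_0$ and $R_n\le C\nu_0$ for $n<l$. Summing (11) and using (8) at scale $\nu_0$ gives

$$\tfrac L2\nu(t_l)^2+\tfrac{cL}4\sum_{n<l}R_n^2\le\big(\tfrac L2+C\big)\nu_0^2.$$

When $\delta$ is small, $L$ is large and this implies $\nu(t_l)\le2\nu_0$. By induction the inequality holds for every $l$, so $\sum R_n^2\le C\nu_0^2$. Step 1 now gives (6) and $\varrho(t)\to0$.

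*Step 5: convergence of the weights.* Let $n<l$ and $r=|\theta(t_l)-\theta(t_n)|>0$. Take $\chi$ from Lemma 2 for these two points. The calculation of Step 3, with the second estimate in (7), shows that $\chi(\theta)$ changes by at most $CR_i^2/r^2$ in window $i$. Its total change has size one. Hence

$$|\theta(t_l)-\theta(t_n)|^2\le C\sum_{i\ge n}R_i^2.$$

Thus $\theta(t_n)$ is a Cauchy sequence, and (9) extends the convergence to all times. ∎

## III. Case Studies

In each case the network is analytic in its inputs and weights, and $\mathcal X$ is the closure of the range of the reference. In the first three subsections the reference satisfies Assumption 2.

### A. Online kinematic control with a learned Jacobian

Consider a sampled non-redundant arm $q_{k+1}=q_k+u_k$ with unknown $C^1$ kinematics $\xi=\phi(q)$. Let $\xi_d=\phi(q_d)$, $u_d=q_d'$, $x=(q_d,u_d)$ and $z=\xi-\xi_d$. The controller measures $q$ and $\xi$ and knows $\xi_d$. Following [9], it uses a network $\hat J$ and

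$$u=\hat J(q,\theta)^{-1}(\xi_d'-\alpha z),\qquad \varepsilon=z'+\alpha z,\qquad \theta'=\gamma\,\partial_\theta\big(\hat J(q,\theta)u\big)^T\varepsilon.$$

Here $0<\alpha\le1$, $\gamma>0$, and $u$ is held fixed in the derivative. The vector $\theta$ may contain all layers, or any subset with the others frozen. Define

$$F(\theta,(q,u))=\hat J(q,\theta)u-\phi(q+u)+\phi(q),$$

so that $\varepsilon=-F(\theta,(q,u))$.

Assume that on $\mathcal X$ the matrices $D\phi$ and $\hat J(\cdot,\theta^*)$ are invertible and $F(\theta^*,\cdot)=0$. For a periodic task or a finite library, the last condition is a finite interpolation condition. Near the reference, $|q-q_d|\le C|z|$ and

$$\hat J(q,\theta)(u-u_d)=-e+\big(\hat J(q_d,\theta)-\hat J(q,\theta)\big)u_d-\alpha z.$$

Hence $|(q,u)-x|\le K_0(|e|+|z|)$ for a constant $K_0$. While $|\theta-\theta^*|+|z|$ is small, this estimate keeps the next $q$ near the next $q_d$, so it persists by induction.

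**Corollary 1.** Suppose that, for some $\kappa_0\in(0,2)$, on $\{\theta^*\}\times\mathcal X$,

$$\gamma\|\partial_\theta F\|^2<2-\kappa_0,\qquad \|\partial_{(q,u)}F\|<\frac{\kappa_0\alpha}{24K_0}.$$

If $\theta$ and $q$ start sufficiently close to $\theta^*$ and $q_d$, then $z$ and $\varepsilon$ are square summable and $\theta$ converges.

The first inequality is the usual gain limit for a linear model. The second asks that the pretrained model be approximately correct to first order along the path.

**Proof.** Put $w=-\gamma\varepsilon$, $W=\kappa_0\gamma\alpha|z|^2/4$, $y=0$ and $\mu=\kappa_0\alpha/24$. For small $\nu$ we have $|\varepsilon+e|\le\mu(|e|+|z|)$, and therefore $|\varepsilon+e|\le2\mu(|\varepsilon|+|z|)$. These bounds and the bound on $|(q,u)-x|$ give (1) and (3). They also give

$$w\cdot e-\tfrac12|G^Tw|^2\ge\tfrac{\kappa_0\gamma}2|\varepsilon|^2-\tfrac{\kappa_0\gamma}8\big(|\varepsilon|^2+\alpha^2|z|^2\big).$$

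Since $z_{k+1}=(1-\alpha)z_k+\varepsilon_k$, convexity gives $W'\le\frac{\kappa_0\gamma}4(|\varepsilon|^2-\alpha^2|z|^2)$. Subtracting leaves at least $\frac{\kappa_0\gamma}8(|\varepsilon|^2+\alpha^2|z|^2)$, which proves (2). ∎

### B. Model reference adaptive control

Let the plant be $\dot\xi=A\xi+B(u+g(\xi))$, with $A$ Hurwitz, $B$ of full column rank and $g\in C^1$ unknown. The reference obeys $\dot x=Ax+Bu_d$. Put $z=\xi-x$ and let $A^TP+PA=-2I$. With a deep network $\Phi$, the unmodified backpropagation controller is

$$u=u_d-\Phi(\xi,\theta),\qquad\dot\theta=\gamma\,\partial_\theta\Phi(\xi,\theta)^TB^TPz.$$

**Corollary 2.** Let $F(\theta,x)=\Phi(x,\theta)-g(x)$. Suppose that $F=0$ and $\|PB\|\,\|\partial_xF\|<1$ on $\{\theta^*\}\times\mathcal X$. Both conditions hold if $g=\Phi(\cdot,\theta^*)$. For every $\gamma>0$ and all sufficiently small initial $|z|+|\theta-\theta^*|$, the error $z$ is square integrable and tends to zero, and $\theta$ converges.

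**Proof.** Put $W=\frac\gamma2z^TPz$, $w=-\gamma B^TPz$ and $y=-B^\dagger z$. For small $\nu$ we have $\dot z=Az-B(e+v)$ with $|v|\le\mu|z|$ and $\mu\|PB\|<1$. Therefore

$$\dot W\le w\cdot e-\gamma(1-\mu\|PB\|)|z|^2,\quad \dot\theta=-G^Tw+O(|z|^2),\quad \dot y=e+O(|z|).$$

These give (1)–(3). ∎

### C. Temporal differences, momentum and delays

Consider a finite Markov chain with transition matrix $\Pi$ and discount $\beta\in[0,1)$. Let $S$ be the diagonal matrix of a positive stationary distribution. Let $F(\theta)$ be the vector of predicted values minus true values, with $F(\theta^*)=0$. Expected TD(0) is

$$\theta'=-G^Tw,\qquad w=\gamma S(I-\beta\Pi)e.$$

The standard inequality $e^TS(I-\beta\Pi)e\ge(1-\beta)e^TSe$ from [13] gives (1)–(3) for small $\gamma$, with $W=0$ and $y=0$. Thus expected TD(0) converges to the true value function near every exact analytic representation. No reversibility or rank condition is needed.

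Next consider a gradient evaluated at a perturbed point, as in [17]:

$$\theta'=-\partial_\theta F(\theta+z,x)^Tw,\qquad w=\gamma F(\theta+z,x).$$

Suppose $|z_k|^2\le K_1W_k$, where $W_k=\sum_{i=1}^k\beta^i|\theta'_{k-i}|^2$ and $0<\beta<1$. This includes arbitrary bounded delays. It also includes heavy-ball momentum started from rest, whose iterates are $\theta_k+z_k$ with $z_k=-\sum_{i=1}^k\beta^i\theta'_{k-i}$.

Conditions (1) and (3) hold with $y=0$. Moreover

$$W'\le-(1-\beta)W+C|w|^2,\qquad w\cdot e\ge|w|^2/\gamma-C|w|\sqrt W,$$

with $C$ independent of $\gamma$. So (2) holds for small $\gamma$, and the Theorem applies under Assumption 1.

### D. Role of the assumptions

Analyticity cannot be weakened to $C^\infty$ smoothness. The function $F(\theta)=\exp(-\theta^{-2})(2+\sin\theta^{-3})$, with $F(0)=0$, has critical points with nonzero error that accumulate at $0$.

Assumption 2 cannot be replaced by boundedness of the reference. On $\mathbb R^2$ take $F=x\cdot\theta-2|\theta|^2$ and $\dot\theta=-F\nabla_\theta F$. Write $\theta=\rho u$ with $|u|=1$. Any solution of $\dot\theta=\rho^3u-\rho^2u^\perp$ solves this law for the input $x=u^\perp+3\rho u$. It travels from $\rho=1/n$ to $\rho=1$ in finite time. Concatenating these inputs over $n$ gives one bounded reference for which (6) fails.

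## IV. Conclusion

The passivity argument of adaptive control extends locally to analytic networks of any depth and width, for recurrent references and for arbitrary sequences of finitely many motions. Smooth, unmodified backpropagation then gives zero limiting error and convergent weights, however singular the ideal weights are.

The result assumes noise-free signals and an exact fit along the reference, and the radius $\delta$ is not explicit. It concerns weights adapted by backpropagating the training signal. The variant in [9] in which earlier layers simultaneously follow separate local errors is not covered.

## Appendix: Proof of Lemma 2

Notation introduced here is local to the Appendix. Let $B_0$ be a small closed ball about $\theta^*$. Let $X\subset\mathbb R^{d+1}$ be the union of $B_0\times\{0\}$ and the graphs of the $f_i$ over $B_0$. Fix an open ball $\Omega$ containing all points within distance one of $X$.

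### A. Geometric preliminaries

Three published results are used.

**(F1) Lipschitz stratification** ([18], with [19, Prop. 1.5]). There is a filtration $X=X^d\supset\dots\supset X^0\ni(\theta^*,0)$ by compact subanalytic sets, with $X^{-1}=\emptyset$. Each $\Sigma_k=X^k\setminus X^{k-1}$ is empty or a smooth $k$-dimensional manifold. The set $B_0\times\{0\}$ and each graph are unions of components of the $\Sigma_k$, called strata. For $k\ge1$, $p\in\Sigma_k$ and $b\in T_p\Sigma_k$, there is a vector field on $\mathbb R^{d+1}$, tangent to all strata, with value $b$ at $p$ and Lipschitz constant at most $C|b|/\operatorname{dist}(p,X^{k-1})$.

The last statement follows by applying the extension property of [19], one skeleton at a time, to the field equal to $b$ at $p$ and zero on $X^{k-1}$. Kirszbraun's theorem then extends the field off $X$. Put $X^{d+1}=\mathbb R^{d+1}$; the statement is elementary for $k=d+1$.

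**(F2) Quasiconvex pieces** [20]. A bounded subanalytic set is a finite union of subsets, in each of which any two points $p,p'$ are joined by an arc of length at most $C|p-p'|$.

**(F3) Uniformization and normal crossings** ([21, Thm. 0.1 and §4]). Given a compact subanalytic set $A$ and finitely many linear forms $\ell$, there is an analytic surjection $\pi$ from a compact real-analytic manifold onto $A$ with the following property. In suitable coordinates near each point, every $\ell\circ\pi$ is identically zero or is a monomial times a nonvanishing analytic function.

Let $T_p$ be the tangent space of the stratum through $p$. Let $P_p$ be the orthogonal projection onto it, and $N_p=I-P_p$. For $\lambda\in\{0,1\}$, define $[v]^\lambda_q$ as the least $M\ge0$ such that

$$|N_p(v-\lambda\Lambda(q-p))|\le M|q-p|\qquad\text{for all }p\in X,$$

and as $\infty$ if there is none. A finite value forces $v\in T_q$. The function $[\cdot]^\lambda_q$ is convex, $[\cdot]^0_q$ is absolutely homogeneous, and

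$$[v+b]_q^\lambda\le[v]_q^\lambda+[b]_q^0,\qquad[v-v']_q^0\le[v]_q^\lambda+[v']_q^\lambda.$$

An $L$-Lipschitz tangent field $\zeta$ satisfies $[\zeta(q)]^0_q\le L$. A bound on $[\nabla V]^\lambda$ will mean a bound on $[\nabla V(q)]_q^\lambda$ at every point of the domain.

Apply (F2) to $\Sigma_0,\dots,\Sigma_d$ and list the pieces $Y_1,\dots,Y_J$ in that order. Put

$$E_0=\emptyset,\qquad E_j=\overline{Y_1}\cup\dots\cup\overline{Y_j},\qquad d_j=\operatorname{dist}(\cdot,E_j).$$

For $p,p'\in E_j\setminus E_{j-1}$, $b\in T_p$ and $\rho=d_{j-1}(p)$, we claim

$$[b]_p^0\le\frac{C|b|}\rho,\quad\|N_p-N_{p'}\|\le\frac{C|p-p'|}\rho,\quad|N_p(p'-p)|\le\frac{C|p-p'|^2}\rho.\tag{12}$$

Let $Y_j\subset\Sigma_k$. If $k=0$, the piece is a point and the claim is trivial. Otherwise $X^{k-1}\subset E_{j-1}$, so it suffices to treat $\rho=\operatorname{dist}(p,X^{k-1})$. The first bound follows from (F1). It bounds $\|N_{p'}P_p\|$ for all $p'\in\Sigma_k$, and this norm equals $\|N_p-N_{p'}\|$ because the dimensions agree. For the third bound, integrate the second along an arc from (F2), and pass to the closure of $Y_j$ in $\Sigma_k$.

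### B. Transport of vectors

**Lemma 3.** For any $q_1,\dots,q_n\in\Omega$ there are $v_i\in T_{q_i}$ such that

$$|v_i-v_{i'}-\Lambda(q_i-q_{i'})|\le C_n|q_i-q_{i'}|\quad\text{for all }i,i',$$

where $C_n$ does not depend on the points.

**Proof.** The tuple lies in one of finitely many products $\Sigma$ of the sets $\Sigma_k\cap\Omega$, $0\le k\le d+1$. Apply (F3) to $\overline\Sigma$ and the coordinates of all differences $q_i-q_{i'}$. Cover the resulting manifold by finitely many relatively compact subcharts.

At a preimage $u$ of the tuple, take the vector $\sum_s\Lambda(u_s)\partial/\partial u_s$. Applied to a function $g=u^\beta g_0$ with $g_0$ nonvanishing, it gives

$$g\log(1/|u^\beta|)+O(|g|)=\Lambda(g)+O(|g|).$$

In particular it gives zero where $g=0$.

Let $(v_i)$ be the image of this vector under $d\pi$. It is the velocity of a curve in $\overline\Sigma$ through a point of $\Sigma$. Since $\Sigma$ is open in $\overline\Sigma$, it is tangent to $\Sigma$. The required estimate holds with $\Lambda$ applied to each coordinate, and hence for vectors by (4). ∎

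**Lemma 4.** Let $q,q'\in\Omega$ and $[v]_q^\lambda\le M$. There is $v'$ with

$$[v']_{q'}^\lambda\le C(M+\lambda),\qquad|v'-v-\lambda\Lambda(q'-q)|\le C(M+\lambda)|q'-q|.$$

We call $v'$ a *transport* of $v$ to $q'$.

**Proof.** First let $\lambda=0$; by scaling, take $M=1$. Put $\rho_k=\operatorname{dist}(q,X^k)$. We construct $C$-Lipschitz tangent fields $\zeta_k$ with $|v-\zeta_k(q)|\le C\rho_k$. Take $\zeta_0=0$, which works because $N_p=I$ on $X^0$.

If $\rho_k\ge\rho_{k-1}/2$, keep $\zeta_k=\zeta_{k-1}$. Otherwise a point $p\in X^k$ nearest to $q$ has distance at least $\rho_{k-1}/2$ from $X^{k-1}$. The vector $b=v-\zeta_{k-1}(q)$ satisfies $|b|\le C\rho_{k-1}$ and $[b]_q^0\le C$. Add to $\zeta_{k-1}$ the field from (F1) with value $P_pb$ at $p$. The remaining error at $q$ is at most $|N_pb|+C\rho_k\le C\rho_k$. Since $\rho_{d+1}=0$, the vector $v'=\zeta_{d+1}(q')$ works.

Now let $\lambda=1$. For $p\in X$, consider the closed convex set of pairs $(v_0,v_0')$ satisfying

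$$|v_0'-v_0-\Lambda(q'-q)|\le C|q'-q|,$$

$$|N_p(v_0-\Lambda(q-p))|\le C|q-p|,\qquad|N_p(v_0'-\Lambda(q'-p))|\le C|q'-p|.$$

By Lemma 3 with $n=2d+5$, any $2d+3$ of these sets intersect. Those with $p\in X^0$ are compact. Helly's theorem in $\mathbb R^{2d+2}$ gives a pair common to all of them. Transport $v-v_0$ by the case $\lambda=0$ and add $v_0'$. ∎

### C. Construction of the potentials

Write $g\approx_s\tilde g$ if $|g-\tilde g|+s|\nabla g-\nabla\tilde g|\le Cs^2$.

**Lemma 5.** For each $j\in\{1,\dots,J+1\}$ there is $c_j\in(0,\frac12]$ such that the following statements hold for every open ball $B(a,r)\subset\Omega$ disjoint from $E_{j-1}$.

**(a$_j$)** If $[v]_a^\lambda\le M$, there is $V\in C^1(B(a,c_jr))$ with $[\nabla V]^\lambda\le C$ and $V\approx_rQ$, where

$$Q(q)=v\cdot(q-a)+\tfrac\lambda2\log(1/r)|q-a|^2.$$

**(b$_j$)** There is a $C^1$ function $\chi$ with values in $[0,1]$ and compact support in $B(a,r)$, equal to one on $B(a,c_jr)$, with $|\nabla\chi|\le C/r$ and $[\nabla\chi]^0\le C/r^2$.

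The constants $C$ are independent of the ball. In (a$_j$) they may depend on $M$.

**Proof.** We use descending induction on $j$. Decreasing $c_j$ preserves both statements.

For $j=J+1$ the ball misses $X$, so $[b]_q^0\le2|b|/r$ on $B(a,r/2)$. By (4), $\nabla Q(q)$ is within $O(r)$ of a transport of $v$. Thus $V=Q$ and an ordinary cutoff supported in $B(a,r/2)$ suffice.

Assume both statements for $j+1$, and put $c=c_{j+1}$. If $d_j(a)\ge r/8$, then (a$_{j+1}$) on $B(a,r/8)$ gives (a$_j$). Otherwise put

$$B'=B(a,r/8),\qquad S=E_j\cap B(a,3r/8).$$

Each point of $B'$ has $d_j<r/4$, and its nearest points in $E_j$ lie in $S$. On $S$, (12) holds with $r$ in place of $\rho$.

*Step 1: the normal part of $\nabla Q$.* For $p\in S$, let $\xi_p=P_p\nabla Q(p)$ and $n_p=N_p\nabla Q(p)$. A transport of $v$ to $p$ is tangent and lies within $O(r)$ of $\nabla Q(p)$. By (12),

$$|n_p|\le Cr,\qquad[\xi_p]_p^\lambda\le C.\tag{13}$$

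Let $p'\in S$ and $t=|p'-p|>0$. Transport $\xi_p$ to a vector $v'\in T_{p'}$. Then

$$\nabla Q(p')=v'+n_p-\lambda\log(r/t)(p'-p)+O(t).$$

Apply $N_{p'}$ and use (12), (13) and $(t/r)\log(r/t)\le1$. This gives $|n_{p'}-n_p|\le Ct$. Also $|n_p\cdot(p'-p)|\le Ct^2$ by (12) and (13). Consequently, for every $q$,

$$|n_p\cdot(q-p)-n_{p'}\cdot(q-p')|\le C\big(|q-p|+|q-p'|\big)^2.\tag{14}$$

*Step 2: compatible quadratic models.* For $p\in S$ and $0<s<r/4$, define

$$H_{p,s}(q)=Q(q)-n_p\cdot(q-p)+\tfrac\lambda2\log(r/s)|N_p(q-p)|^2.$$

Suppose $s'/s$ is bounded above and below, and $|p-p'|=O(s)$. For $|q-p|=O(s)$, (12) gives $|N_p(q-p)-N_{p'}(q-p')|\le Cs^2/r$. With (14), this yields $|H_{p,s}-H_{p',s'}|\le Cs^2$. The difference is a quadratic polynomial, so its gradient is $O(s)$. Hence

$$H_{p,s}\approx_sH_{p',s'}\qquad\text{for }|q-p|=O(s).\tag{15}$$

*Step 3: realizing each model.* Let $z\in B'\setminus E_j$, let $s=d_j(z)$, and let $p\in S$ be nearest to $z$. Transport $\xi_p$ to $z$ and apply (a$_{j+1}$) on $B(z,s)$. After adding a constant, we obtain $V^0$ on $B(z,cs)$ with $[\nabla V^0]^\lambda\le C$ and

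$$V^0\approx_sQ(p)+\xi_p\cdot(q-p)+\tfrac\lambda2\log(1/s)|q-p|^2.$$

The right side equals $H_{p,s}+\frac\lambda2\log(r/s)|P_p(q-p)|^2$.

Let $(b_i)$ be an orthonormal basis of $T_p$. By (12), $[rb_i]_p^0\le C$. The same procedure with $\lambda=0$ gives functions $u_i$ on $B(z,cs)$ with

$$ru_i\approx_s r\,b_i\cdot(q-p),\qquad[\nabla u_i]^0\le C/r.$$

Put $V_z=V^0-\frac\lambda2\log(r/s)\sum_iu_i^2$. Since $|u_i|\le Cs$ and $(s/r)\log(r/s)\le1$,

$$[\nabla V_z]^\lambda\le C,\qquad V_z\approx_sH_{p,s}.\tag{16}$$

*Step 4: gluing.* Choose a maximal family of points $z_\alpha\in B'\setminus E_j$ for which the balls $B(z_\alpha,c^2s_\alpha/4)$ are disjoint, where $s_\alpha=d_j(z_\alpha)$. The balls $B(z_\alpha,c^2s_\alpha)$ cover $B'\setminus E_j$. On $B(z_\alpha,cs_\alpha)$ we have $s_\alpha/2\le d_j\le3s_\alpha/2$. By volume comparison, these larger balls have bounded overlap and are locally finite off $E_j$.

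Take $\chi_\alpha$ from (b$_{j+1}$) on $B(z_\alpha,cs_\alpha)$, and put $\varphi_\alpha=\chi_\alpha/\sum_{\alpha'}\chi_{\alpha'}$. Define

$$V=\sum_\alpha\varphi_\alpha V_{z_\alpha}\ \text{ on }B'\setminus E_j,\qquad V=Q\ \text{ on }B'\cap E_j.$$

Fix $q\in B'\setminus E_j$, with $s=d_j(q)$ and nearest point $p$. At $q$ we have $|\nabla\varphi_\alpha|\le C/s$, $[\nabla\varphi_\alpha]^0\le C/s^2$, and

$$\nabla V=\sum_\alpha\varphi_\alpha\nabla V_{z_\alpha}+\sum_\alpha(V_{z_\alpha}-H_{p,s})\nabla\varphi_\alpha.$$

Convexity, (15) and (16) give $[\nabla V]^\lambda\le C$ and $V\approx_sH_{p,s}$ at $q$. In particular,

$$V(q)=Q(q)-n_p\cdot(q-p)+O\big(s^2\log(r/s)\big),$$

$$\nabla V(q)=\nabla Q(q)-n_p+O\big(s\log(r/s)\big).$$

By the first formula and (14), $V$ is differentiable at each $p_0\in B'\cap E_j$, with gradient $\xi_{p_0}$. By the second formula and the Lipschitz bound on $n_p$, the gradient is continuous. The two formulas also give $V\approx_rQ$. With (13), this proves (a$_j$) with radius factor $c/8$.

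*Step 5: cutoffs.* Let $t=\epsilon r$ and $\delta=ct/80$, where the constant $\epsilon\le1/8$ is chosen below. If $d_j(a)\ge\delta/4$, use (b$_{j+1}$) on $B(a,\delta/4)$.

Otherwise take $p_0\in E_j$ within $\delta/4$ of $a$, and an orthonormal basis $(b_i)$ of $T_{p_0}$. Apply (a$_j$) on $B(p_0,t)$ with $\lambda=0$ and $v=rb_i$, and divide by $r$. This gives $u=(u_i)$ on $B(p_0,10\delta)$ with

$$|u_i-b_i\cdot(q-p_0)|\le C\epsilon t,\qquad|\nabla u_i|\le C,\qquad[\nabla u_i]^0\le C/r,$$

where $C$ is independent of $\epsilon$. Using (12), fix $\epsilon$ so small that

$$\big||u(q)|-|P_{p_0}(q-p_0)|\big|\le\delta/2,\qquad|N_{p_0}(p-p_0)|\le\delta/2$$

for all $q\in B(p_0,10\delta)$ and $p\in E_j\cap B(p_0,2t)$.

Cover $\{q\in B(p_0,10\delta):d_j(q)\ge\delta\}$ by boundedly many balls of radius $c\delta/2$ centred in that set. Let $\chi_\alpha$ be the cutoffs from (b$_{j+1}$) on the concentric balls of radius $\delta/2$. Choose a smooth $\psi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[4,\infty)$. Put

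$$\chi=\psi(|u|^2/\delta^2)\prod_\alpha(1-\chi_\alpha).$$

Then $\chi=1$ on $B(p_0,\delta/2)$, which contains $B(a,\delta/4)$. If $\chi(q)\ne0$, then $|u(q)|\le2\delta$ and $d_j(q)<\delta$. The tangential and normal parts of $q-p_0$ are then at most $5\delta/2$ and $3\delta/2$, so $|q-p_0|\le4\delta$. Hence $\chi$ extends by zero to a $C^1$ function supported in $B(a,r)$. Since $\delta$ is a fixed multiple of $r$, the product rule gives the bounds in (b$_j$). ∎

### D. Completion of the proof

Apply Lemma 5 with $j=1$, which places no disjointness condition on the ball. Let $a=(\theta^*,0)$. The Helly argument in Lemma 4 supplies a vector $v$ with $[v]_a^1\le C$. Statement (a$_1$) with $r=1$ and $\lambda=1$ then gives $V$ near $a$, with bounded gradient and $[\nabla V]^1\le C$.

For $\theta$ near $\theta^*$, take $q=(\theta,0)$ and $p=(\theta,f_i(\theta))$. The vector $\nabla V(q)$ lies in $T_q\subset\mathbb R^d\times\{0\}$. The vector $n=(\nabla f_i(\theta),-1)$ is orthogonal to $T_p$. Therefore

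$$|\nabla f_i\cdot\nabla_\theta V-\Lambda(f_i)|=\big|n\cdot\big(\nabla V(q)-\Lambda(q-p)\big)\big|\le C|q-p|=C|f_i|.$$

The restriction of $V$ to $\mathbb R^d\times\{0\}$ proves the first claim of Lemma 2. The same calculation with $\lambda=0$, applied to the cutoffs from (b$_1$), proves the second. ∎
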